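# A Dichotomy of Quadratic Supply Rates for LQR Synthesis under Dissipativity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-feedback gains that make a linear system strictly passive are stabilizing and form the image of a convex set. Gießler and Hohmann build a gradient flow for the linear quadratic regulator (LQR) cost on these two facts and propose to extend it to other quadratic supply rates. This paper determines how far such an extension can go. We fix any rational quadratic supply rate, use positive definite quadratic storage functions, and set aside two trivial classes of supply rates. If the supply rate is nonpositive at zero port input, the constraint is a passivity constraint at an enlarged port, and the flow applies unchanged. For every other supply rate, we prove that deciding the existence of a stabilizing dissipative gain is NP-hard, even with a single control input. The feasible gains can also form exponentially many connected components, which rules out a convex lift unconditionally. This covers passivity with any fixed positive output shortage, minimum gain, and exterior conic constraints. If the supply rate is also indefinite, NP-hardness persists for linear time-invariant dynamic state feedback of unrestricted order. Both reductions start from PARTITION and use plant data encoded in binary.

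## I. Introduction

Dissipativity bounds the growth of a storage function by a supply rate at an external port [1]. Quadratic supply rates include passivity and bounded gain. They also include weaker requirements, such as a shortage of passivity that a neighboring subsystem compensates. A designer who finds passivity too expensive may therefore wish to minimize an LQR cost under one of these weaker constraints.

For passivity, the gains of interest form a nonconvex set [2]. Gießler and Hohmann [3] describe the strictly passivating gains as the image of a convex lifted set. They initialize a Hessian–Riemannian gradient flow by a linear matrix inequality (LMI) and show that every gain along the flow is stabilizing and strictly passivating. They list other quadratic supply rates as future work.

This paper shows that their construction already reaches every nontrivial rational quadratic supply rate for which the feasible set has a convex lift for all plants. For all others, even finding a feasible initial gain is NP-hard.

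### A. Literature Review

*Dissipative Feedback Design.* LMI synthesis for quadratic supply rates is classical when the output weight is negative semidefinite [4], [5]. Minimum gain and exterior conic sectors violate this sign condition, although they admit LMI tests for a given system [6], [7]. We are not aware of an earlier hardness result for state-feedback synthesis with any fixed supply rate.

*Complexity of Feedback Design.* Stabilization is NP-hard with interval bounds on the gain or with a growing number of plants [8]. Unconstrained static output-feedback stabilization was recently proved NP-hard [9]–[11] and complete for the existential theory of the reals [12]. Scalar $H_\infty$ approximation with a degree bound is NP-hard as well [13]. In contrast to [8]–[12], our problem has one plant, a fully measured state, and no bounds on the gain. Its port dimension is fixed, and in Section VI the controller order is free. As in [9] and [12], we place cubic factors at separated frequencies. Our encoding of signs by a tight bound on the phase is different.

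*Analytic Interpolation.* Positive real interpolation is decided by a Pick matrix, also under the natural degree bound [14]. Interpolation by bounded functions without zeros reduces to a Pick matrix after taking logarithms, at the price of a search over integer branches. This idea is used for the design of stable controllers in [15], [16]. We use it in Section VI and show that the search is NP-hard.

### B. Contributions

1. A classification of all rational quadratic supply rates. Each is trivial or reduces to passivity (Proposition 1), or it has an NP-hard feasibility problem and feasible sets with exponentially many components (Theorem 1).
2. NP-hardness of deciding whether a stabilizing gain attains any finite shortage of passivity, for plants with one control input and a scalar port (Corollary 1).
3. NP-hardness for linear dynamic state feedback of unrestricted order, for every indefinite supply rate in the hard class (Theorem 2).

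### C. Notation

The open right half-plane is $\mathbb C_+$, its closure is $\overline{\mathbb C}_+$, and $\mathrm i$ is the imaginary unit. A rational function is stable if it is proper and has no pole in $\overline{\mathbb C}_+$. A complex number is called rational if its real and imaginary parts are. Problem data are rational and encoded in binary, whereas controllers may have real entries.

## II. Preliminaries

### A. Dissipativity

A rational quadratic supply rate is a form
$$
w(y,d)=\begin{bmatrix}y\\ d\end{bmatrix}^{\top}\Pi\begin{bmatrix}y\\ d\end{bmatrix},\qquad 
\Pi=\begin{bmatrix}\Pi_{yy}&\Pi_{yd}\\ \Pi_{dy}&\Pi_{dd}\end{bmatrix},
$$
on $\mathbb R^q\times\mathbb R^p$ with $\Pi$ symmetric and rational. The system $\dot x=Ax+Bd$, $y=Cx+Dd$ is *dissipative* for $w$ if there are $P\succ0$ and $\nu\ge0$ with
$$
x^\top P(Ax+Bd)+\nu\|x\|^2\le w(Cx+Dd,d)\quad\text{for all }x,d. \tag{1}
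$$
It is *strictly dissipative* if $\nu>0$ is possible. For $w=d^\top y$, these are the certificates used in [3]. The following facts about the scalar supply rate $w_\gamma(y,d)=y^2-\gamma^2d^2$ are standard, cf. [6].

**Lemma 1.** Let $p=q=1$, $D=1$, $G(s)=1+C(sI-A)^{-1}B$, and $\gamma\ge0$.

(i) If the system is dissipative for $w_\gamma$, then $A-BC$ has no eigenvalue in $\mathbb C_+$. If $A$ is also Hurwitz, then $|G|\ge\gamma$ on $\mathbb C_+$.

(ii) If $A$ is Hurwitz and $\inf_{\overline{\mathbb C}_+}|G|>\gamma$, then the system is strictly dissipative for $w_\gamma$.

*Proof.* (i) Setting $d=-Cx$ in (1) gives $x^\top P(A-BC)x\le0$, which proves the first claim. The complexification of (1) with $d=1$ and $x=(sI-A)^{-1}B$ gives $0\le \operatorname{Re}(s)\,x^*Px\le|G(s)|^2-\gamma^2$.

(ii) After increasing $\gamma$ slightly, assume $\gamma>0$. Since $\det(sI-A+BC)=G(s)\det(sI-A)$, the matrix $A-BC$ is Hurwitz. The inverse system $\dot x=(A-BC)x+By$, $d=y-Cx$ has $H_\infty$ norm below $1/\gamma$. By the strict bounded real lemma [17], there is $P\succ0$ such that $x^\top P\dot x-y^2+\gamma^2d^2$ is negative definite in $(x,y)$. This implies (1) with $\nu>0$. ∎

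### B. Interpolation and Partition

Let $z_l\in\mathbb C_+$ be finitely many distinct points, and let $\phi_l\in\mathbb C$. By Pick's theorem [18, Section I.2], a holomorphic $\phi:\mathbb C_+\to\overline{\mathbb C}_+$ with $\phi(z_l)=\phi_l$ exists if and only if the matrix
$$
\left[\frac{\phi_k+\bar\phi_l}{z_k+\bar z_l}\right]_{k,l} \tag{2}
$$
is positive semidefinite. If it is positive definite, $\phi$ can be chosen rational and stable with $\inf_{\overline{\mathbb C}_+}\operatorname{Re}\phi>0$. In the disk version, this solution is a finite Blaschke product multiplied by a constant less than one.

An instance of PARTITION consists of positive integers $c_1,\dots,c_N$ with $N\ge2$. We write $S=\sum_jc_j$ and call $\sigma\in\{\pm1\}^N$ *balanced* if $\sum_j\sigma_jc_j=0$. Deciding whether a balanced vector exists is NP-complete [19].

## III. Problem Formulation

Fix $w$ and consider the plant
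$$
\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd, \tag{3}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. For $u=-Kx$, let $A_K=A-B_uK$, and let $\mathcal K$ be the set of gains for which $A_K$ is Hurwitz. Let $\mathcal P_w^0$ and $\mathcal P_w^+$ be the sets of gains for which the closed loop is dissipative and strictly dissipative. As in [3], $\mathcal P_w^{(+)}$ stands for either set. The constrained problem for the LQR cost $f_K$ is
$$
\min_K f_K\quad\text{s.t.}\quad K\in\mathcal K\cap\mathcal P_w^{(+)}. \tag{4}
$$
Our lower bounds concern its feasible set and therefore hold for all cost weights.

**Assumption 1.** The supply rate satisfies the following conditions.

(a) There is a rational matrix $D$ with $w(Dd,d)\ge0$ for all $d$.

(b) There is $(y,d)$ with $d\neq0$ and $w(y,d)\le0$.

(c) There is $y$ with $w(y,0)>0$.

For $p=q$ and rational parameters, examples are

- passivity with output shortage, $d^\top y+\rho\|y\|^2$ with $\rho>0$;
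- minimum gain, $\|y\|^2-\gamma^2\|d\|^2$ with $\gamma>0$;
- exterior conic sectors, $(y-ad)^\top(y-bd)$ with $a<b$.

All three are indefinite. The next proposition settles the supply rates that violate Assumption 1. The convex parameterization in case (c) is known [4], [5], and we state it in the form needed to apply [3].

**Proposition 1.** If (a) fails, then $\mathcal P_w^0=\emptyset$ for every rational plant. If (b) fails, then $\mathcal K\subseteq\mathcal P_w^+$ for every plant. If (c) fails, then $\mathcal P_w^0$ and $\mathcal P_w^+$ are the passivity and strict passivity regions of a plant with the same pair $(A,B_u)$.

*Proof.* The first claim follows from (1) with $x=0$.

If (b) fails, then $\Pi\succeq0$ by continuity, and $d=0$ on $\ker\Pi$. Hence $w\ge\nu_0\|d\|^2$ for some $\nu_0>0$. For $K\in\mathcal K$, let $A_K^\top P+PA_K=-2I$. Then
$$
x^\top P(A_Kx+B_dd)\le-\tfrac12\|x\|^2+\tfrac12\|PB_dd\|^2,
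$$
so a small positive multiple of $P$ is a strict certificate.

If (c) fails, write $C^\top\Pi_{yy}C=-E^\top E$. Then $w(Cx+Dd,d)=-\|Ex\|^2+d^\top(C_1x+D_1d)$ for suitable $C_1,D_1$. Add a port input $d'$ that does not act on the state, and set
$$
\hat d=(d,d'),\qquad \hat y=(C_1x+D_1d,\;2Ex+d').
$$
Then $\hat d^\top\hat y=w+\|d'+Ex\|^2$. Minimizing over $d'$ shows that the two dissipation inequalities have the same certificates. ∎

If (c) fails, the lifted set and the flow of [3, Theorems 1 and 2] thus apply under the standing assumption of that paper. It remains to treat the supply rates that satisfy Assumption 1.

## IV. Reduction to Scalar Interpolation

A *scalar plant* is a plant (3) with $m=p=q=1$ and $D=1$. A *dynamic state feedback* is a controller $\dot x_c=A_cx_c+B_cx$, $u=C_cx_c-Kx$ of any finite order. For such a controller, stability and dissipativity refer to the state $(x,x_c)$.

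### A. Elimination of the Supply Rate

**Lemma 2.** Let Assumption 1 hold. There is a constant $\gamma_0\ge0$, with $\gamma_0^2$ rational and with $\gamma_0>0$ if $\Pi$ is indefinite, such that the following holds. From a rational scalar plant and a rational $L>0$, one can compute in polynomial time a plant (3) with the same $(A,B_u)$. A static or dynamic state feedback makes this plant (strictly) dissipative for $w$ if and only if it makes the scalar plant (strictly) dissipative for $w_{\gamma_0/L}$.

*Proof.* By (c), there is a rational $\hat y$ with $\kappa:=w(\hat y,0)>0$. Orthogonality of pairs $(y,d)$ refers to $\Pi$. Projection along $(\hat y,0)$ onto its orthogonal complement preserves $d$ and lowers $w$ by the square of a linear form. Apply it to the graph of the matrix in (a). This gives a rational $D_0$ whose graph is orthogonal to $(\hat y,0)$ and for which $w(D_0d,d)$ is nonnegative on a hyperplane.

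If $w(D_0d,d)$ takes a negative value, let $\hat D=D_0$. Otherwise, choose a rational $(y_1,d_1)$ with $d_1\ne0$ and $w(y_1,d_1)\le0$, with strict inequality if $\Pi$ is indefinite. It exists by density if $\Pi$ is indefinite, and by (b) and the rationality of $\ker\Pi$ if $\Pi\succeq0$. Replace it by its projection. Let $\hat D$ map $d_1$ to $y_1$ and agree with $D_0$ on $\{d: d_1^\top d=0\}$.

In both cases, the form $w(\hat Dd,d)$ is nonnegative on a hyperplane and is not positive definite. It takes a negative value if $\Pi$ is indefinite. Diagonalize it over $\mathbb Q$. One coefficient is $-r\le0$, with $r>0$ in the indefinite case, and all others are nonnegative. Let $h^\top d$ be the coordinate belonging to $-r$. Since the graph of $\hat D$ is orthogonal to $(\hat y,0)$,
$$
\min_{d:\;h^\top d=d_0}w(L\hat y\,y_0+\hat Dd,\,d)=\kappa L^2y_0^2-rd_0^2\qquad(y_0,d_0\in\mathbb R). \tag{5}
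$$

Drive the scalar plant by $d_0=h^\top d$, denote its output by $y_0$, and define $y=L\hat y\,y_0+\hat Dd$. The left-hand side of (1) depends on $d$ only through $d_0$. By (5) and a scaling of $P$, the claim holds with $\gamma_0=\sqrt{r/\kappa}$. ∎

### B. Plants with Prescribed Interpolation Conditions

*Interpolation data* consist of a set $\mathcal Z$ of $n-2$ nonreal rational nodes, closed under conjugation, and rational values $v(z)$ with $v(\bar z)=\overline{v(z)}$, not all equal to one. Let $\ell(s)=\prod_{z\in\mathcal Z}(s-z)$. For a scalar plant, define
$$
a_K(s)=\det(sI-A_K),\qquad b_K(s)=\det(sI-A_K+B_dC).
$$
Its closed-loop transfer function is $G_K=b_K/a_K$.

**Lemma 3.** From interpolation data, one can compute in polynomial time a rational scalar plant of order $n$ with the following properties.

(i) The pair $(A,B_u)$ is controllable, so $a_K$ ranges over all real monic polynomials of degree $n$.

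(ii) For every $K$,
$$
\deg(b_K-a_K)\le n-3,\qquad b_K(z)=v(z)a_K(z)\quad(z\in\mathcal Z). \tag{6}
$$

(iii) Suppose $\mathcal Z\subset\mathbb C_+$. The closed-loop transfer function $G$ of every stabilizing dynamic state feedback equals $v$ on $\mathcal Z$. Conversely, every real stable $G$ with $G=v$ on $\mathcal Z$ and $G(s)=1+O(s^{-3})$ at infinity arises in this way.

*Proof.* Let $(A,B_u)$ be the integrator chain $\dot x_k=x_{k+1}$, $\dot x_n=u$, which gives (i). Let $C$ list the coefficients of $\ell$ in ascending order, padded with a zero. Then $C(sI-A)^{-1}B_u=\ell(s)/s^n$.

Let $\hat v$ be the polynomial of degree at most $n-3$ with $\hat v(z)=(v(z)-1)z^n$ on $\mathcal Z$. Its coefficients lie in $\mathbb Q$. The observability matrix of $(C,A)$ is triangular with diagonal $\ell(0)\ne0$. Hence a linear system determines a rational $B_d$ with $C(sI-A)^{-1}B_d=\hat v(s)/s^n$. All these computations take polynomial time.

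If $U$ is the closed-loop transfer function from $d$ to $u$, then
$$
G(s)=1+\frac{\hat v(s)}{s^n}+\frac{\ell(s)}{s^n}U(s). \tag{7}
$$
For a static gain, $U=-s^nK(sI-A)^{-1}B_d/a_K$, so
$$
b_K=(1+\hat v/s^n)\,a_K-\ell\,K(sI-A)^{-1}B_d.
$$
Evaluation at the nodes and expansion at infinity give (ii). The first claim of (iii) follows from (7), since $U$ is stable.

For the converse, fix $K\in\mathcal K$. By (ii), the function $(G-G_K)a_K/\ell$ is stable and strictly proper. Let $(A_f,B_f,C_f)$ realize it with $A_f$ Hurwitz. Since $\hat v\neq0$ and $\deg\hat v<\deg\ell$, the vectors $B_d$ and $B_u$ are independent. Choose a row $F$ with $FB_d=1$ and $FB_u=0$, and use the controller
$$
x_f=x_c+B_fFx,\qquad \dot x_c=A_fx_f-B_fFAx,\qquad u=-Kx+C_fx_f.
$$
Then $\dot x_f=A_fx_f+B_fd$. In the coordinates $(x,x_f)$, the closed-loop matrix is block triangular with Hurwitz blocks $A_K$ and $A_f$. The transfer function is $G_K+(\ell/a_K)\,C_f(sI-A_f)^{-1}B_f=G$. ∎

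## V. Static State Feedback

### A. Construction

Given an instance of PARTITION, let
$$
n=6N,\qquad \eta=(100S)^{-2},\qquad \varepsilon=\eta^{4n}.
$$
For $j\in J=\{\pm1,\dots,\pm N\}$, define
$$
\varepsilon_j=\varepsilon\,c_{|j|}/|j|\in[\varepsilon/S,\varepsilon S],\qquad \tau_j(\zeta)=\mathrm ij+\varepsilon_j(\zeta-\eta).
$$
Cluster $j$ consists of the nodes $\tau_j(0),\tau_j(1),\tau_j(3)$, with values $-1,+1,-1$. We omit the two nodes $\tau_{\pm1}(0)$. This leaves $n-2$ nodes of polynomial bit length. Throughout this section, the scalar plant is the one that Lemma 3 assigns to these data.

The closed loop has to change its sign between $\tau_j(1)$ and $\tau_j(3)$. A pole or zero in the left half-plane contributes a phase of at most about $\pi/6$ to this change. The plant has just enough poles and zeros, so each cluster is forced into one of two extremal configurations.

### B. Gains and Balanced Vectors

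Let $\mathcal M$ be the set of gains for which $a_Kb_K$ has no root in $\mathbb C_+$.

**Lemma 4.** There is a locally constant map $K\mapsto\sigma(K)$ from $\mathcal M$ to the balanced vectors. For $j=1,\dots,N$, every root $\lambda$ of $a_K$ with $|\lambda-\mathrm ij|<1/2$ satisfies $\operatorname{sign}(\operatorname{Im}\lambda-j)=-\sigma_j(K)$.

*Proof.* *Phase of one root.* Let $\zeta=\xi+\mathrm i\upsilon$ with $\xi\le\eta$. The function
$$
\chi(\zeta)=\frac{3-\zeta}{1-\zeta}=1+\frac2{1-\zeta}
$$
has real part greater than one. Its principal logarithm satisfies
$$
|\log\chi(\zeta)|\le\frac2{|1-\zeta|},\qquad |(\log\chi)'(\zeta)|=\frac{2}{|3-\zeta||1-\zeta|}\le1. \tag{8}
$$
The angle $\theta=\arg\chi(\zeta)$ has the sign of $\upsilon$. For $\upsilon\neq0$, let $\varrho=|\zeta-\mathrm i\sqrt3\operatorname{sign}\upsilon|$. Then
$$
\cot|\theta|=\frac{3-4\xi+\xi^2+\upsilon^2}{2|\upsilon|}=\sqrt3+\frac{\varrho^2-4\xi}{2|\upsilon|}. \tag{9}
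$$
The first expression is at least $\sqrt{3-4\eta}\ge\sqrt3-2\eta$, so
$$
|\theta|\le\pi/6+\eta. \tag{10}
$$
If $|\theta|\ge\pi/6-6\eta$, then $\cot|\theta|\le\sqrt3+30\eta$, and (9) gives $\varrho^2\le4\eta+60\eta(2+\varrho)$. Since $\eta\le10^{-4}$,
$$
|\theta|\ge\pi/6-6\eta\quad\Longrightarrow\quad\varrho\le12\sqrt\eta=0.12/S. \tag{11}
$$

*Counting roots.* Let $K\in\mathcal M$, and list the $2n$ roots of $a_K$ and $b_K$ with multiplicity. Put $\iota_\lambda=1$ for those of $b_K$ and $\iota_\lambda=-1$ for those of $a_K$. Fix $j$ and write $\zeta_\lambda=\tau_j^{-1}(\lambda)$, so that $\operatorname{Re}\zeta_\lambda\le\eta$. The nodes $\tau_j(1)$ and $\tau_j(3)$ lie in $\mathbb C_+$. By (6), $G_K(\tau_j(3))/G_K(\tau_j(1))=-1$, that is,
$$
\sum_\lambda\iota_\lambda\log\chi(\zeta_\lambda)=\mathrm i\pi\sigma_j \tag{12}
$$
for an odd integer $\sigma_j$. The left-hand side is continuous in $K$, so $\sigma_j$ is locally constant on $\mathcal M$.

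Let $\mathcal D_j=\{s:|s-\mathrm ij|<1/2\}$. By (8), the roots outside $\mathcal D_j$ contribute at most $16n\varepsilon_j\le\eta$ in modulus to (12). Since $5(\pi/6+\eta)+\eta<\pi$, the disk $\mathcal D_j$ contains at least six roots by (10). There are $2N$ disjoint disks and $12N$ roots. Hence each disk contains exactly six roots, and there are no others.

By (10) and (12), $\sigma_j=\pm1$, and each root in $\mathcal D_j$ satisfies $\sigma_j\iota_\lambda\arg\chi(\zeta_\lambda)\ge\pi/6-6\eta$. Thus (11) yields
$$
|\zeta_\lambda-\mathrm i\sqrt3\,\sigma_j\iota_\lambda|\le0.12/S\qquad(\lambda\in\mathcal D_j). \tag{13}
$$
This proves the claim on the signs. Moreover, $|\chi(\pm\mathrm i\sqrt3)|=\sqrt3$. The real part of (12), together with (8) and (13), gives
$$
\Big|\sum_{\lambda\in\mathcal D_j}\iota_\lambda\Big|\log\sqrt3\le0.72+\eta<2\log\sqrt3 .
$$
The sum is even and therefore zero.

*Balance.* By (6) and Newton's identities, $\sum_\lambda\iota_\lambda\lambda^2=0$. Since $a_K$ and $b_K$ are real, the real part of the sum over the disks with $j>0$ vanishes as well. In such a disk,
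$$
\operatorname{Re}\lambda^2=-j^2-2\varepsilon c_j\operatorname{Im}\zeta_\lambda+\varepsilon_j^2\operatorname{Re}(\zeta_\lambda-\eta)^2,\qquad|\zeta_\lambda-\eta|\le2 .
$$
The terms $-j^2$ cancel within each disk. With (13), we obtain
$$
12\sqrt3\,\varepsilon\,\Big|\sum_{j=1}^N\sigma_jc_j\Big|\le1.44\,\varepsilon+24\,\varepsilon^2S^2<2\varepsilon .
$$
The integer $\sum_j\sigma_jc_j$ is therefore zero. ∎

**Lemma 5.** For every balanced $\sigma$, there is $K\in\mathcal K\cap\mathcal M$ with $\sigma(K)=\sigma$ and $\inf_{\overline{\mathbb C}_+}|G_K|>\varepsilon$.

*Proof.* Set $\sigma_{-j}=-\sigma_j$, $\alpha_j=\tau_j(-\mathrm i\sqrt3\sigma_j)$, and $\beta_j=\tau_j(\mathrm i\sqrt3\sigma_j)$. The polynomials
$$
a(s)=\prod_{j\in J}(s-\alpha_j)^3,\qquad b(s)=\prod_{j\in J}(s-\beta_j)^3
$$
are real and Hurwitz. Choose $K$ with $a_K=a$, and let $\Delta=b_K-b$. We show that $|\Delta|\le|b|/2$ on $\overline{\mathbb C}_+$.

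*Degree.* We have
$$
\sum_{j\in J}(\beta_j-\alpha_j)=0,\qquad\sum_{j\in J}(\beta_j^2-\alpha_j^2)=-8\sqrt3\,\varepsilon\sum_{j=1}^N\sigma_jc_j=0 .
$$
Hence $\deg(b-a)\le n-3$, and $\deg\Delta\le n-3$ by (6). Lagrange interpolation gives
$$
\frac{\Delta(s)}{b(s)}=\sum_{z\in\mathcal Z}\frac{\Delta(z)}{b(z)}\,\frac{\psi_z(s)}{\psi_z(z)},\qquad\psi_z(s)=\frac{\prod_{z'\ne z}(s-z')}{b(s)} . \tag{14}
$$

*Errors at the nodes.* For either sign, $\big((\zeta\mp\mathrm i\sqrt3)/(\zeta\pm\mathrm i\sqrt3)\big)^3$ equals $-1,1,-1$ at $\zeta=0,1,3$. For $z$ in cluster $k$, (6) thus gives
$$
\frac{\Delta(z)}{b(z)}=\prod_{j\ne k}\Big(\frac{z-\alpha_j}{z-\beta_j}\Big)^3-1 .
$$
Each quotient is within $7\varepsilon S$ of one, because $|\beta_j-\alpha_j|=2\sqrt3\varepsilon_j$ and $|z-\beta_j|\ge1/2$. Therefore $|\Delta(z)/b(z)|\le14n\varepsilon S$.

*Interpolation factors.* Let $s\in\overline{\mathbb C}_+$. Pair each factor $s-z'$ of $\psi_z$, where $z'$ lies in cluster $j$, with one factor $s-\beta_j$ of $b$. Since $|z'-\beta_j|\le4\varepsilon_j$ and $|s-\beta_j|\ge\eta\varepsilon_j$, each paired quotient has modulus at most $5/\eta$ at $s$. At $z$, its modulus is at least $1/4$. Indeed, $|z-z'|\ge\varepsilon_k$ and $|z-\beta_k|\le4\varepsilon_k$ if $j=k$, and the quotient is within $8\varepsilon_j$ of one otherwise.

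The unpaired factors of $b$ form $t(s)=(s-\beta_1)(s-\beta_{-1})(s-\beta_k)$. Let $\mu\in\{1,2\}$ be the multiplicity of $\beta_k$ in $t$, which is the largest multiplicity. Then $|t(z)|\le\varepsilon^\mu(4S)^3$. At most one distinct root of $t$ is within $1/4$ of $s$, and every root has distance at least $\eta\varepsilon/S$ from $s$. Hence $|t(s)|\ge\varepsilon^\mu(\eta/S)^3$.

The powers of $\varepsilon$ in $t(z)/t(s)$ cancel, and (14) gives
$$
\Big|\frac{\Delta(s)}{b(s)}\Big|\le14n^2S\,\varepsilon\,\Big(\frac{20}\eta\Big)^n\Big(\frac{4S^2}\eta\Big)^3\le\tfrac12\,\varepsilon\,\eta^{-2n-8}\le\tfrac12 .
$$
Since $|s-\alpha_j|/|s-\beta_j|\le5/\eta$, it follows that $|G_K(s)|\ge\frac12(\eta/5)^n>\varepsilon$. In particular, $b_K$ is Hurwitz. The location of $\alpha_j$ and Lemma 4 give $\sigma(K)=\sigma$. ∎

### C. Main Result

**Theorem 1.** Fix a rational quadratic supply rate that satisfies Assumption 1. The following statements hold for rational plants with $m=1$ and controllable $(A,B_u)$.

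(i) It is NP-hard to distinguish plants with $\mathcal K\cap\mathcal P_w^+\ne\emptyset$ from plants with $\operatorname{cl}(\mathcal K)\cap\mathcal P_w^0=\emptyset$.

(ii) For every even $N\ge2$, there is a plant of order $n=6N$ for which $\mathcal K\cap\mathcal P_w^{(+)}$ has at least $\binom N{N/2}\ge2^N/(N+1)$ connected components.

*Proof.* Fix an integer $L_0>\gamma_0$. Apply Lemma 2 to the scalar plant of Section V-A with $L=L_0/\varepsilon$, so that $\gamma_0/L\le\varepsilon$. By Lemma 1(i), $\operatorname{cl}(\mathcal K)\cap\mathcal P_w^0\subseteq\mathcal M$. By Lemma 4, this set is empty if no balanced vector exists. Conversely, by Lemmas 5 and 1(ii), each balanced $\sigma$ yields a gain $K\in\mathcal K\cap\mathcal P_w^+$ with $\sigma(K)=\sigma$. This proves (i).

For (ii), take $c_1=\dots=c_N=1$. The locally constant map $\sigma(K)$ then takes $\binom N{N/2}$ values on the feasible set. ∎

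By (i), unless P = NP, no polynomial-time method can decide whether (4) has a feasible initial gain. By (ii), the feasible set is in general not a continuous image of a convex set, nor a union of subexponentially many such images. This holds for lifts of any dimension and requires no complexity assumption.

**Corollary 1.** For rational scalar plants, each of the following questions is NP-hard.

(i) Is there a stabilizing gain that makes the closed loop dissipative for $dy+\rho y^2$ with some finite $\rho$?

(ii) Is there a gain for which both $A-B_uK$ and $A-B_dC-B_uK$ are Hurwitz?

*Proof.* Use the plant of Section V-A. A gain as in (i) lies in $\mathcal M$, as $d=-Cx$ in (1) shows, and so does a gain as in (ii). By Lemma 4, a balanced vector then exists. Conversely, the gain of Lemma 5 satisfies (ii). It satisfies (i) by Lemma 1(ii), since $dy+\rho y^2\ge w_\varepsilon(y,d)$ for $\rho=1+1/(4\varepsilon^2)$. ∎

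Thus strict passivity with zero shortage is an LMI feasibility problem, whereas it is NP-hard to decide whether the least attainable shortage is finite.

## VI. Dynamic State Feedback

Lemma 4 counts poles and zeros, so it says nothing about controllers with additional states. For indefinite supply rates, a second obstruction remains. The closed-loop transfer function has to stay outside a disk, and the number of times it winds around this disk between two nodes is a discrete choice.

**Proposition 2.** Fix $\gamma\in(0,1)$ with $\gamma^2$ rational. From an instance of PARTITION, one can compute in polynomial time interpolation data with $\mathcal Z\subset\mathbb C_+$ such that the following holds.

(i) If a holomorphic $G$ on $\mathbb C_+$ satisfies $|G|\ge\gamma$ and equals $v$ on $\mathcal Z$, then a balanced vector exists.

(ii) If a balanced vector exists, then there is a real stable $G$ with $G=v$ on $\mathcal Z$, $G(s)=1+O(s^{-3})$ at infinity, and $\inf_{\overline{\mathbb C}_+}|G|>\gamma$.

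The Appendix contains the proof.

**Theorem 2.** Fix an indefinite rational quadratic supply rate that satisfies Assumption 1. For rational plants with $m=1$ and controllable $(A,B_u)$, it is NP-hard to distinguish between the following cases.

(i) Some dynamic state feedback is stabilizing and makes the closed loop strictly dissipative.

(ii) No stabilizing dynamic state feedback of any order makes the closed loop dissipative.

*Proof.* Fix an integer $L>\gamma_0$, so that $\gamma=\gamma_0/L\in(0,1)$. Apply Lemma 3 to the data of Proposition 2, and then apply Lemma 2. If a balanced vector exists, then Proposition 2(ii), Lemma 3(iii), and Lemma 1(ii) give case (i). Conversely, suppose that a stabilizing controller makes the closed loop dissipative. By Lemmas 3(iii) and 1(i), its scalar closed loop satisfies the hypotheses of Proposition 2(i), so a balanced vector exists. ∎

**Remark 1.** Applied to $\gamma/G$ with $\gamma=1/2$, Proposition 2 shows that scalar Nevanlinna–Pick interpolation by functions that are bounded by one and have no zeros is NP-hard, without any degree bound. Unless P = NP, the search over branches in [15], [16] therefore has no exact polynomial-time replacement.

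## VII. Discussion and Limitations

For passivity with output shortage, the dissipativity constraint alone still has a convex lift whenever $I+\rho D$ is invertible, because the new input $d+\rho y$ turns it into passivity. What is lost is the inclusion $\mathcal P_w^+\subseteq\mathcal K$. The storage function then certifies the stability of a different matrix, and closed-loop stability requires a second Lyapunov function. By Corollary 1(ii), a rank-one difference between the two matrices already causes NP-hardness.

The reductions prove NP-hardness in the weak sense. They use nodes very close to the imaginary axis and exclude neither pseudo-polynomial algorithms nor good performance on well-conditioned plants. The feedthrough matrix is chosen by the reduction, so we make no claim for the subclass $D=0$. Theorem 2 does not cover positive semidefinite supply rates or nonlinear and time-varying controllers. Finally, the classification concerns feasibility. It does not determine the complexity of minimizing the LQR cost under a passivity constraint.

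## VIII. Conclusion and Outlook

Apart from two trivial classes, the stabilizing strictly dissipative gains for a rational quadratic supply rate have a convex lift for every plant exactly when the output weight is negative semidefinite. In that case, the constraint is a passivity constraint, and the flow of [3] applies. In every other case, feasibility is NP-hard with a single control input, and for indefinite supply rates it remains so with linear dynamic state feedback of any order. Strong NP-hardness at fixed port dimension and the case $D=0$ remain open.

## Appendix: Proof of Proposition 2

In this appendix, $O(\delta^k)$ denotes a number or matrix of norm at most $S^{C}\delta^k$ whenever $\delta\le S^{-C}$, where $C$ is an absolute constant. Only finitely many such estimates occur. We can therefore fix $\delta=S^{-C_0}$ with an absolute integer $C_0$ so large that each term $O(\delta^{k+1})$ has norm at most $\delta^k/100$.

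*Data.* The indices $j,k$ range over $\{1,\dots,N\}$, and $l,l'$ range over $\{1,\dots,N,+,-\}$. Set
$$
\omega_j=\frac j{100S^2},\qquad\omega_\pm=\pm1,\qquad\mu_j=\delta\sqrt{c_j},
$$
$$
m_l=\sum_{k\ne l}\frac{\mu_k}{\omega_k-\omega_l},\qquad\rho_j=\frac1{\mu_j},\qquad\rho_\pm=\delta^2+\sum_k\frac{\mu_k}{(\omega_k\mp1)^2}.
$$
Then $m_l=O(\delta)$, $\rho_\pm=O(\delta)$, and $\rho_j=O(\delta^{-1})$. The nodes are $z_l=\delta^4+\mathrm i(\delta^{-3}+\omega_l)$ and their conjugates.

Call an integer vector $(\sigma_l)$ a *branch* if all $\sigma_j$ are odd and $\sigma_\pm$ are even. Define
$$
\phi_l(\sigma)=\delta^4\rho_l+\mathrm i(m_l+\sigma_l)+e_l,\qquad v(z_l)=\gamma\exp(\pi\phi_l(\sigma)),
$$
and assign conjugate values to the conjugate nodes. The value $v(z_l)$ does not depend on the branch. The errors $e_l$, with $|e_l|\le\delta^7$, result from rounding $v(z_l)$ to a rational number. This requires a number of digits proportional to $\log S$ and takes polynomial time. The values $v(z_j)$ are close to $-\gamma$, so they differ from one.

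Let $\Lambda(\sigma)$ be the Pick matrix (2) of the $N+2$ pairs $(z_l,\phi_l(\sigma))$. Its entries are
$$
\Lambda_{ll}=\rho_l+O(\delta^3),\qquad
\Lambda_{ll'}=\frac{\mathrm i(m_l-m_{l'}+\sigma_l-\sigma_{l'})+O(\delta^3)}{2\delta^4+\mathrm i(\omega_l-\omega_{l'})}\quad(l\ne l'). \tag{15}
$$
They depend on $\sigma$ only through the differences of its entries.

*Schur complement.* Suppose that $\sigma_\pm=0$ and $\sigma_j=O(1)$. Let $M=\operatorname{diag}(\mu_j)$, let $E_{jk}=(\sigma_j-\sigma_k)/(\omega_j-\omega_k)$ with $E_{jj}=0$, and let
$$
g_j=\begin{bmatrix}(\omega_j-1)^{-1}\\(\omega_j+1)^{-1}\end{bmatrix},\qquad
\tilde g_j=\begin{bmatrix}(\omega_j-1)^{-2}\\(\omega_j+1)^{-2}\end{bmatrix}.
$$
The definition of $m_l$ gives
$$
\frac{m_j-m_\pm}{\omega_j\mp1}=-\frac{\mu_j}{(\omega_j\mp1)^2}+\sum_{k\ne j}\frac{\mu_k}{(\omega_k\mp1)(\omega_k-\omega_j)} .
$$
Hence, by (15),
$$
\Lambda=\begin{bmatrix}M^{-1}+E+O(\delta)&Y^\top+O(\delta^3)\\ Y+O(\delta^3)&\delta^2I_2+\sum_j\mu_jg_jg_j^\top+O(\delta^3)\end{bmatrix},
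$$
where $Y$ has the columns
$$
Y_j=\sigma_jg_j-\mu_j\tilde g_j+\sum_{k\ne j}\frac{\mu_kg_k}{\omega_k-\omega_j}.
$$
The leading block is positive definite with inverse $M-MEM+O(\delta^3)$. With $H_j=g_j\tilde g_j^\top+\tilde g_jg_j^\top$, expansion gives
$$
YMY^\top=\sum_j\mu_j\sigma_j^2g_jg_j^\top-\sum_j\sigma_j\mu_j^2H_j-\sum_{j,k}\mu_j\mu_kE_{jk}\,g_jg_k^\top+O(\delta^3),
$$
$$
YMEMY^\top=\sum_{j,k}\mu_j\mu_k\sigma_j\sigma_kE_{jk}\,g_jg_k^\top+O(\delta^3).
$$
The Schur complement of the leading block is therefore
$$
\begin{aligned}
T={}&\sum_j\mu_j(1-\sigma_j^2)g_jg_j^\top+\delta^2\Big(I_2+\sum_j\sigma_jc_jH_j\Big)\\
&+\sum_{j,k}\mu_j\mu_k(1+\sigma_j\sigma_k)E_{jk}\,g_jg_k^\top+O(\delta^3).
\end{aligned}\tag{16}
$$

If all $\sigma_j=\pm1$, the first sum vanishes. So does the double sum, since $(1+\sigma_j\sigma_k)(\sigma_j-\sigma_k)=0$. The matrix $H_j$ has diagonal entries $2(\omega_j\mp1)^{-3}$ and off-diagonal entry $2\omega_j(1-\omega_j^2)^{-2}$. Thus $\|H_j-\operatorname{diag}(-2,2)\|_2\le10\omega_j\le1/(10S)$, and
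$$
\Big\|\delta^{-2}T-I_2-\operatorname{diag}(-2,2)\sum_j\sigma_jc_j\Big\|_2\le0.11\qquad\text{if all }\sigma_j=\pm1. \tag{17}
$$

*Statement (i).* The function $\phi=\pi^{-1}\log(G/\gamma)$ is holomorphic on $\mathbb C_+$ and has nonnegative real part. It satisfies $\phi(z_l)=\phi_l(\sigma)$ for some branch, so $\Lambda(\sigma)\succeq0$.

By (15), the inequality $|\Lambda_{+-}|^2\le\Lambda_{++}\Lambda_{--}=O(\delta^2)$ gives $\sigma_+-\sigma_-=O(\delta)$, so $\sigma_+=\sigma_-$. After subtracting this even integer from all entries, we may assume $\sigma_\pm=0$. Then $|\Lambda_{j+}|^2\le\Lambda_{jj}\Lambda_{++}=O(1)$ gives $\sigma_j=O(1)$. Hence (16) applies, and $T\succeq0$.

If some $|\sigma_j|\ge3$, then $\operatorname{tr}T\le-8\delta+O(\delta^2)<0$. Therefore all $\sigma_j=\pm1$. By (17), $T\succeq0$ now forces the integer $\sum_j\sigma_jc_j$ to vanish.

*Statement (ii).* Extend a balanced vector by $\sigma_\pm=0$. By (17), $T\succeq\delta^2I_2/2$. The inverse of the leading block is $O(\delta)$, so the congruence that block diagonalizes $\Lambda$ is $I+O(\delta)$. Hence $\Lambda\succeq\delta^2I/4$.

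The Pick matrix of all $2N+4$ nodes has diagonal blocks $\Lambda$ and $\bar\Lambda$. Its other entries are $O(\delta^3)$, because $|z_l+z_{l'}|\ge2\delta^{-3}-2$. It is thus positive definite. Section II-B gives a stable interpolant $\phi$ with $\inf\operatorname{Re}\phi>0$. Averaging $\phi(s)$ and $\overline{\phi(\bar s)}$ makes it real.

It remains to fix the behavior at infinity and to make the exponential rational. Let $\phi_\infty=\pi^{-1}\log(1/\gamma)>0$ and $\vartheta=\min\{\phi_\infty,\inf\operatorname{Re}\phi\}$. For $\Omega>0$, define
$$
\phi^\Omega(s)=\phi(s)+\big(\phi_\infty-\phi(\infty)\big)\frac s{s+\Omega},\qquad G^\Omega=\gamma\exp(\pi\phi^\Omega).
$$
As $\Omega\to\infty$, the difference $\phi^\Omega-\phi$ tends to zero uniformly for $|s|\le\sqrt\Omega$, and $\phi-\phi(\infty)$ does so for $|s|\ge\sqrt\Omega$. Since $\operatorname{Re}\big(s/(s+\Omega)\big)\in[0,1]$ on $\overline{\mathbb C}_+$, it follows that $|G^\Omega|\ge\gamma e^{\pi\vartheta/2}$ there for all large $\Omega$. Moreover, $G^\Omega(\infty)=1$, and $G^\Omega\to v$ on $\mathcal Z$.

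Polynomials are dense in the disk algebra. Hence $G^\Omega-1$ is a uniform limit on $\overline{\mathbb C}_+$ of real polynomials in $1/(s+1)$ without constant term. Multiplying such a polynomial by $(\Omega'/(s+\Omega'))^2$ with large $\Omega'$ changes it arbitrarily little and makes it $O(s^{-3})$. We thus obtain real stable functions of the form $1+O(s^{-3})$, of modulus at least $\gamma e^{\pi\vartheta/4}$, whose errors on $\mathcal Z$ are arbitrarily small.

Finally, remove these errors by adding a real linear combination of $(s+1)^{-3},\dots,(s+1)^{-|\mathcal Z|-2}$. Its coefficients solve a fixed nonsingular Vandermonde system and tend to zero with the errors. For sufficiently small errors, the corrected function has all the required properties. ∎
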